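# Direct Pattern Sampling Needs an Almost Linear Exponent under Gap-ETH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper bounds how much faster direct pattern sampling can become. For a dataset of $m$ records, the coupling-from-the-past algorithm of Boley, Moens, and Gärtner draws an itemset according to the $c$-th power of its frequency in $O(m^c)$ expected steps. We prove that, under the randomized Gap Exponential Time Hypothesis, the exponent of every sampler is at least $c^{1-o(1)}$ as $c$ grows. The bound holds for a single dataset with uniform singleton weights, with unlimited memory, and with total variation error $1/2$. It extends to the area, rarity, and discriminativity distributions. If $c$ is part of the input, the randomized Exponential Time Hypothesis gives a similar bound. If refuting noisy random 3-XOR systems takes exponential time, the optimal exponent is $\Theta(c)$. The main construction uses derivatives of low-degree polynomials to make one random pattern encode a near-minimum vertex cover.

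**Keywords:** Local patterns, Sampling, Lower bounds, Frequent sets

## 1. INTRODUCTION

This paper studies the time needed to draw one pattern $F$ from a dataset $\mathcal D$ of $m$ records according to

$$\mathcal F_c(F)\propto \mathsf{frq}(\mathcal D,F)^c. \tag{1}$$

Two-step sampling [5, 6] first draws a $c$-tuple of records and then a subset of their intersection. Tabulating all tuples takes space $m^c$. Boley, Moens, and Gärtner [6] reduce the space to linear by coupling from the past (CFTP), and they report that the additional factors made available in this way lead to better patterns. Their worst-case guarantee, however, remains $O(m^c)$ steps, although their measured times are usually far smaller. One might therefore hope for a sampler whose exponent does not depend on $c$, or grows only like $\sqrt c$. We rule out both under the Gap Exponential Time Hypothesis (Gap-ETH).

### 1.1 Powers of a Single Frequency

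Later work has broadened pattern sampling, for instance to solver-based constraints [11] and to interval patterns [2]. To our knowledge, no super-linear lower bound has been published for Eq. (1). The closest hardness results concern different problems. Those for counting frequent sets [4] use a sharp frequency threshold. Those for finding $c$ sets with a large intersection [18] take one set from each of $c$ different families.

In Eq. (1) all records of a tuple come from the same family, and they may coincide. The heaviest tuple is therefore trivial: it consists of $c$ copies of a largest record. This is the observation behind the upper bound in [6]. A hard instance cannot hide its solution in one heavy tuple. It must spread the solution over many light tuples that together outweigh the trivial ones.

A second obstacle is monotonicity. Removing items from a pattern never decreases its support. Thus, if choices are encoded by omitting items, no record can reject a pattern for making two contradictory choices. The counting of patterns does charge a price for each choice. But this controls only the total number of choices, and a pattern may make many in one place and none in another. We construct a gadget in which control of the total suffices to force nearly all of $c^{1-o(1)}$ separate choices. The gadget has only $\exp(c^{o(1)})$ records.

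### 1.2 Outline and Contributions

Let $\alpha(c)$ be the best exponent of $m$ for sampling Eq. (1), as defined in Section 2. We prove the following, with all hypotheses understood for randomized algorithms.

- Under Gap-ETH, $\alpha(c)\ge c\cdot\exp(-O(\sqrt{\ln c\,\ln\ln c}))$ for all sufficiently large $c$ (Theorem 1).
- Under ETH, no sampler that takes $c$ as input runs in time $2^{c^{O(1)}}(mn)^{O(c^{1-\eta})}$ for a fixed $\eta>0$, where $n$ is the number of items (Theorem 2).
- Under an exponential-time version of Feige's hypothesis for random 3-XOR, $\alpha(c)=\Theta(c)$ (Theorem 3).

Section 3 translates weighted set systems into datasets, Section 4 develops the gadget, and Section 5 derives the bounds.

Several ingredients are borrowed. Trading instance size against a parameter follows Chen et al. [8]. Feige [13] and Khot [19] obtained hardness from a single cardinality constraint for dense subgraph problems, and Theorem 3 adapts Feige's counting argument. The gadget combines multiplicity codes [20] with axis-parallel line tests [1]. Its analysis uses the lossless expansion of multiplicity codes, which is due to Kalev and Ta-Shma [17], building on [15]. Our contribution is the resulting list inequality (Proposition 4) and the reductions to pattern sampling.

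## 2. PRELIMINARIES

We write $[k]=\{1,\dots,k\}$. Weight functions are extended to families of sets by summation. The size of a minimum vertex cover of a graph $G$ is denoted $\mathsf{vc}(G)$.

### 2.1 Distributions and Samplers

A **dataset** $\mathcal D$ is a multiset of $m$ **records**, which are subsets of a set $E$ of $n$ items. As in [6], a **pattern** is a set $F\subseteq E$ with $|F|\ge2$. Its **frequency** $\mathsf{frq}(F)$ is the fraction of records that contain it. For labeled data, $\mathsf{frq}_\oplus$ and $\mathsf{frq}_\ominus$ are the frequencies within the two classes, and $\mathsf{dscr}=\mathsf{frq}_\oplus\cdot(1-\mathsf{frq}_\ominus)$.

Throughout, $(\mathcal F_c)_{c\ge1}$ is any one of the five families of distributions on patterns with weights

$$\mathsf{frq}^c,\qquad |F|\,\mathsf{frq}^c,\qquad \mathsf{frq}^c\prod_{e\in F}(1-\mathsf{frq}(\{e\})),\qquad \mathsf{dscr}\cdot\mathsf{frq}^{c-1},\qquad \mathsf{dscr}\cdot\mathsf{frq}_\oplus^{c-1}.$$

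These are the families from which the distributions evaluated in [6] are taken. All our results hold for each of them.

A **sampler** for $\mathcal F_c$ is a randomized algorithm whose output is within total variation distance $1/2$ of $\mathcal F_c$ whenever that distribution is defined. Its running time includes all preprocessing, and its memory is unrestricted. The **exponent** $\alpha(c)$ is the infimum of all $\alpha\ge0$ for which some sampler has expected time $O(m^\alpha2^{o(n)})$. The algorithm and the hidden terms may depend on $c$. By [6], $\alpha(c)\le c$ for the first three families, and enumerating tuples gives $\alpha(c)\le c+1$ for the last two.

### 2.2 Hypotheses

For a 3-CNF formula, let $N$ be its number of clauses. Algorithms may err with probability $1/3$.

**ETH** [16]. For some $\delta>0$, satisfiability cannot be decided in time $O(2^{\delta N})$.

**Gap-ETH** [10, 21]; see also [7]. For some $\delta,\gamma>0$, no algorithm with time $O(2^{\delta N})$ distinguishes satisfiable formulas from those in which every assignment violates at least $\gamma N$ clauses.

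We use two known polynomial-time reductions.

**(R1)** [22] A formula with $N$ clauses can be mapped to a graph $G$ with $\Theta(N)$ edges and an integer $k$ with the following properties. If the formula is satisfiable, then $\mathsf{vc}(G)\le k$. If every assignment violates at least $t$ clauses, then $\mathsf{vc}(G)\ge k+\Omega(t)$.

**(R2)** [9] A formula with $N$ clauses can be mapped to one with $N(\log N)^{O(1)}$ clauses, preserving satisfiability. If the input is unsatisfiable, every assignment violates a constant fraction of the output clauses.

## 3. FROM TOKENS TO DATASETS

In this section we introduce the format in which both of our constructions are given.

A **token system** consists of a finite set $X$ of **tokens**, an integer **width** $w_\xi\ge1$ for each token $\xi$, and a multiset of $m_0$ subsets of $X$ called **terms**. The **price** of a token is $\omega(\xi)=\ln(2^{w_\xi}-1)$. Consecutive widths give prices that differ by at most $\ln3$. Hence every interval of length 2 in $[0,\infty)$ contains a possible price.

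For $Y\subseteq X$, let $\varphi(Y)$ be the fraction of terms contained in $Y$, and define

$$W(Y)=\varphi(Y)^c\exp\Big(-\sum_{\xi\in Y}\omega(\xi)\Big). \tag{2}$$

The **associated dataset** has a separate block $B_\xi$ of $w_\xi$ items for each token, and two further items. Thus $n=2+\sum_\xi w_\xi$. Each term $S$ contributes the record $E\setminus\bigcup_{\xi\in S}B_\xi$ with label $\oplus$. We add $(2n-1)m_0$ empty records with label $\ominus$, so that $m=2nm_0$. A pattern $F$ **selects** the token set

$$Y(F)=\{\xi\in X: F\cap B_\xi=\emptyset\}.$$

**Proposition 1.** *Let $W(Y^*)>0$, and draw $\boldsymbol F\sim\mathcal F_c$ from the associated dataset. For every family $\mathcal Y$ of token sets,*

$$\mathbb P[Y(\boldsymbol F)\in\mathcal Y]\le 4n\,W(\mathcal Y)/W(Y^*).$$

*Proof.* The record of a term $S$ contains $F$ exactly if $S\subseteq Y(F)$. For a pattern $F$ we therefore have $\mathsf{frq}_\oplus(F)=\varphi(Y(F))$, $\mathsf{frq}(F)=\varphi(Y(F))/(2n)$, and $\mathsf{frq}_\ominus(F)=0$. Each item has frequency at most $1/(2n)$, so $\prod_{e\in F}(1-\mathsf{frq}(\{e\}))\in[1/2,1]$. Consequently, in all five families, $\mathcal F_c(F)$ equals $\varphi(Y(F))^c$ times a positive factor whose values differ by a ratio of at most $n$.

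The number of sets $F\subseteq E$ with $Y(F)=Y$ is $4\prod_{\xi\notin Y}(2^{w_\xi}-1)$. This is proportional to the exponential factor in Eq. (2). A quarter of these sets contain both further items and hence are patterns. The claim follows by comparing the probability of $\mathcal Y$ with that of $Y^*$, which is at most 1. □

## 4. A GADGET FOR MANY CHOICES

In this section we encode $K=c^{1-o(1)}$ bits by symbols at the points of a grid. A token set may offer a whole list of symbols at each point. We count the locally consistent ways of reading these lists and show that this count is essentially at most the average list size.

### 4.1 Polynomials and Their Derivatives

Let $p$ be a prime, let $h\le q<p$, and let $r,s\ge1$. For an $r$-tuple $f$ of univariate polynomials over $\mathbb F_p$ and $\tau\in[q]$, put

$$J_\tau(f)=\big(f(\tau),f'(\tau),\dots,f^{(s-1)}(\tau)\big).$$

The next statement says that these maps are, on average, almost injective on every small set. It is a variant of the theorem of Kalev and Ta-Shma [17]. We need tuples of polynomials and few evaluation points, so we give a proof along their lines.

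**Proposition 2.** *Let $A$ be a set of $r$-tuples of polynomials of degree less than $h$. If $|A|^2<p$ and $q|A|<2^s$, then*

$$\sum_{\tau\in[q]}|J_\tau(A)|\ge(q-sh)|A|.$$

*Proof.* We may assume $A\ne\emptyset$ and $sh<q$. For a uniform $u\in\mathbb F_p^r$, the map $f\mapsto\langle u,f\rangle$ identifies two given distinct tuples with probability at most $1/p$. Hence it is injective on $A$ for some $u$. Since $J_\tau(\langle u,f\rangle)$ is a function of $J_\tau(f)$, it suffices to treat $r=1$.

There are fewer than $2^s$ vectors $J_\tau(f)$ with $f\in A$ and $\tau\in[q]$. So some non-zero multilinear polynomial $Q_0(z_0,\dots,z_{s-1})$ vanishes on all of them. For a multilinear $Q$, write $Q[f]=Q(f,f',\dots,f^{(s-1)})$. This univariate polynomial has degree at most $sh<q$. It follows that $Q_0[f]=0$ for all $f\in A$.

As long as $Q_i$ is not constant, let $z_j$ be its variable of largest index and write

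$$Q_i=Q_{i+1}z_j+R_i,$$

where $Q_{i+1}\ne0$ and $R_i$ involve only $z_0,\dots,z_{j-1}$. The sequence ends in a non-zero constant. For $f\in A$, let $i(f)$ be the least $i$ with $Q_{i+1}[f]\ne0$. Call $\tau$ *good for $f$* if $Q_{i(f)+1}[f](\tau)\ne0$. Each $f$ has at least $q-sh$ good points.

It remains to show that $J_\tau$ is injective on the polynomials for which $\tau$ is good. For such an $f$, the vector $J_\tau(f)$ determines $i=i(f)$ as the least index with $Q_{i+1}(J_\tau(f))\ne0$. Differentiating the identity $Q_i[f]=0$ a total of $t\ge0$ times gives

$$Q_{i+1}[f]\,f^{(j+t)}+T_t\big(f,\dots,f^{(j+t-1)}\big)=0,$$

where the polynomial $T_t$ depends only on $Q_i$ and $t$. The coefficient $Q_{i+1}[f]$ does not vanish at $\tau$. By induction on $t$, the vector $J_\tau(f)$ thus determines all derivatives of $f$ at $\tau$. Since $\deg f<p$, it determines $f$. □

### 4.2 Construction

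From here to the end of Section 5.2, $c$ exceeds a suitable absolute constant. Put $\ell=\sqrt{\ln c\,\ln\ln c}$ and

$$d=\Big\lceil\sqrt{\ln c/\ln\ln c}\,\Big\rceil,\qquad \varepsilon=\frac1{64d^2},\qquad s=\lceil3\log_2c\rceil,\qquad \rho=\frac s\varepsilon.$$

Fix a prime $p$ with $c^4<p\le2c^4$. A **symbol** is an array $\sigma(b,a)$ over $\mathbb F_p$, indexed by $b\in[\rho]^d$ and $a\in\{0,\dots,s-1\}^d$. Let $\Sigma$ be the set of symbols. Let $h$ be the largest integer with $(\rho h)^d\ln|\Sigma|\le\varepsilon c$, and put

$$q=\rho h,\qquad K=q^d,\qquad \kappa=c/K.$$

The numbers $\rho$, $s$, $1/\varepsilon$, and $\ln p$ are polynomial in $\ln c$. Hence $\ln|\Sigma|=(\rho s)^d\ln p=e^{O(\ell)}=c^{o(1)}$, and $h\ge1$. Maximality of $h$ gives $\kappa\le2^d\ln|\Sigma|/\varepsilon$. Altogether,

$$\varepsilon\kappa\ge\ln|\Sigma|\ge2,\qquad \kappa=e^{O(\ell)},\qquad q\le c^{1/d}\le e^\ell,\qquad sh=\varepsilon q. \tag{3}$$

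The **grid** is $\Gamma=[q]^d$. The **line** $\lambda(x,i)$ consists of the $q$ points that agree with $x$ outside coordinate $i$. A **view** of a line in direction $i$ is a tuple $f=(f_{b,a'})$ of univariate polynomials of degree less than $h$, indexed by $b\in[\rho]^d$ and $a'\in\{0,\dots,s-1\}^{[d]\setminus\{i\}}$. The view assigns to each point $x$ of the line the symbol

$$f\langle x\rangle(b,a)=f^{(a_i)}_{b,a_{-i}}(x_i),$$

where $a_{-i}$ omits coordinate $i$. This symbol is a rearrangement of $J_{x_i}(f)$. Every line has the same number $H$ of views, and

$$\ln H=h\rho^ds^{d-1}\ln p=e^{O(\ell)}\le c/2-2. \tag{4}$$

Finally, we divide the grid into $\rho^d$ boxes of side $h$. The box of $x$ is $b(x)=(\lceil x_1/h\rceil,\dots,\lceil x_d/h\rceil)$. The **bit** of a symbol at $x$, denoted $\mathsf{bit}_x(\sigma)$, is 0 if $\sigma(b(x),0)=0$ and 1 otherwise. Every assignment of bits can be encoded.

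**Proposition 3.** *For every $\chi:\Gamma\to\{0,1\}$ there are symbols $(\sigma_x)_{x\in\Gamma}$ with $\mathsf{bit}_x(\sigma_x)=\chi(x)$ such that every line has a view that assigns $\sigma_x$ to each of its points $x$.*

*Proof.* For each box $b$, interpolate $\chi$ on that box by a polynomial $P_b$ of degree less than $h$ in each of its $d$ variables. Set $\sigma_x(b,a)=\partial^aP_b(x)$. For a given line, let $f_{b,a'}$ be the restriction of $\partial^{a'}P_b$ to it. □

### 4.3 The List Inequality

Now let arbitrary **lists** $Y_x\subseteq\Sigma$ be given for $x\in\Gamma$, with sizes $y_x$ and average size $\bar y$. A view of a line is **consistent** if $f\langle x\rangle\in Y_x$ at all points of the line. Let $\nu(\lambda)$ be the number of consistent views of $\lambda$. For $\Gamma'\subseteq\Gamma$, define

$$\Phi=\mathbb E_{x\in\Gamma,\,i\in[d]}\big[\nu(\lambda(x,i))\,\mathbf 1_{\Gamma'}(x)\big].$$

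The encodings of Proposition 3 have $\bar y=1$, and they achieve $\Phi\ge1$ when $\Gamma'=\Gamma$. We show that uneven lists cannot compensate for a smaller $\Gamma'$.

**Proposition 4.** *If $|\Gamma'|=(1-\beta)K$, then for all lists*

$$\Phi\le\exp\Big((1-\varepsilon)\bar y-1+6\varepsilon-\frac\beta{2d}\Big).$$

*Proof.* If $\bar y\ge c$, the claim follows from $\Phi\le H$ and Eq. (4). So assume $\bar y<c$. We will show

$$\Phi\le\bar y\Big(1+4\varepsilon-\frac\beta{2d}\Big). \tag{5}$$

This suffices, since $(1-\varepsilon)\bar y\le e^{(1-\varepsilon)\bar y-1}$, $(1-\varepsilon)^{-1}\le e^{2\varepsilon}$, and $1+t\le e^t$.

*A single line.* Proposition 2 applies to every set of at most $c^2$ views, because $c^4<p$ and $qc^2<c^3\le2^s$. If a line had $c^2$ consistent views, its lists would have total size at least $(1-\varepsilon)qc^2\ge c^2$. This is impossible, as all lists together have size $K\bar y<c^2$.

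We may therefore apply Proposition 2 to all $\nu=\nu(\lambda)$ consistent views of a line $\lambda$. At a point $x$ they produce at most $\min(y_x,\nu)$ different symbols. Hence $\mathbb E_{x\in\lambda}\min(y_x,\nu)\ge(1-\varepsilon)\nu$, which implies

$$\mathbb E_{x\in\lambda}(\nu-y_x)_+\le\varepsilon\nu\le2\varepsilon\,\mathbb E_{x\in\lambda}\,y_x. \tag{6}$$

For any two points $x,x'$ of the line we also have

$$\nu\le\min(y_x,y_{x'})+(\nu-y_x)_++(\nu-y_{x'})_+.$$

Choose a uniform line and two independent uniform points $x,x'$ on it. Then Eq. (6) yields

$$\Phi\le\mathbb E\big[\min(y_x,y_{x'})\mathbf 1_{\Gamma'}(x)\big]+4\varepsilon\bar y. \tag{7}$$

*Level sets.* We claim that every set $A\subseteq\Gamma$ of density $\mu$ satisfies

$$\mathbb P[x\in A\cap\Gamma',\,x'\in A]\le\mu\Big(1-\frac\beta{2d}\Big). \tag{8}$$

If $\mu\ge1-\beta/2$, the left side is at most $1-\beta\le\mu-\beta/2$, and Eq. (8) follows. Otherwise, note that $x'$ arises from $x$ by resampling one uniformly chosen coordinate. The Efron–Stein inequality [12] gives

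$$\mu(1-\mu)=\operatorname{Var}\mathbf 1_A\le\frac d2\,\mathbb E\big[(\mathbf 1_A(x)-\mathbf 1_A(x'))^2\big]=d\,\mathbb P[x\in A,\,x'\notin A].$$

Since $1-\mu>\beta/2$, Eq. (8) follows again.

Now sum Eq. (8) over the sets $A_j=\{x:y_x\ge j\}$ for $j\ge1$. The left sides add up to the expectation in Eq. (7), and the densities add up to $\bar y$. This proves Eq. (5). □

## 5. LOWER BOUNDS

We first use the gadget to reduce vertex cover to pattern sampling and derive the worst-case bounds. We then turn to random instances, for which no gadget is needed.

### 5.1 Sampling a Vertex Cover

Let $G$ be a graph with $M_0\ge c$ edges and vertex set $V$, without isolated vertices. We duplicate an edge until the number $M$ of edges is a multiple of $K$. This leaves $\mathsf{vc}(G)$ unchanged, and $M\le2M_0$. Divide the edges into $M/K$ groups, and identify each group with $\Gamma$. The edge at point $x$ of group $j$ has endpoints $v_0(j,x)$ and $v_1(j,x)$.

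The token system has two kinds of tokens:

- a **symbol token** $(j,x,\sigma)$ for each group, point, and symbol, all with one price $\omega\in[\kappa,\kappa+2]$;
- a **vertex token** for each $v\in V$, all with one price $\omega'\in[\kappa/(4d),\kappa/(2d)]$.

By Eq. (3), the second interval also has length at least 2, so both prices exist.

A **test** of group $j$ consists of a point $x$, a direction $i$, and a view $f$ of $\lambda(x,i)$. Its tokens are

$$\{(j,z,f\langle z\rangle):z\in\lambda(x,i)\}\ \cup\ \{v_{\mathsf{bit}_x(f\langle x\rangle)}(j,x)\}.$$

Thus a test asks for the symbols along a line and for the endpoint chosen by one of them. For every way of picking one test from each group, the union of their tokens is a term. There are $m_0=(dKH)^{M/K}$ terms, counted with multiplicity.

**Proposition 5.** *There is an absolute constant $C$ such that, for all sufficiently large $c$, the associated dataset satisfies*

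$$n\le M_0e^c\qquad\text{and}\qquad m\le2n\exp\big(M_0e^{C\ell}/c\big)$$

*and can be constructed in time $(mn)^{O(1)}$. From one pattern $\boldsymbol F\sim\mathcal F_c$ one can compute, in time $n^{O(1)}$, a vertex cover that has size at most $\mathsf{vc}(G)+2M_0/d$ with probability at least $3/4$.*

*Proof.* There are at most $M|\Sigma|+2M$ tokens, each of width $O(\kappa)$. Moreover, $\ln m_0=(M\kappa/c)\ln(dKH)$. The size bounds follow from Eqs. (3) and (4) and $\ln|\Sigma|=e^{O(\ell)}$. The dataset is constructed by listing the terms.

For a token set $Y$, let $T=Y\cap V$, and let $u(T)$ be the number of edges with no endpoint in $T$. Adding one endpoint of each such edge gives a cover of size at most $|T|+u(T)$. Call $Y$ *bad* if

$$|T|+u(T)>\mathsf{vc}(G)+M/d.$$

We must show that $Y(\boldsymbol F)$ is bad with probability at most $1/4$.

Let $\varphi_j(Y)$ be the fraction of tests of group $j$ whose tokens lie in $Y$. Then $\varphi=\prod_j\varphi_j$. Let $k_j$ be the number of symbol tokens of group $j$ in $Y$. Multiplying $W$ by the constant $H^{cM/K}$, we obtain

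$$\widetilde W(Y)=e^{-\omega'|T|}\prod_j\big(H\varphi_j(Y)\big)^ce^{-\omega k_j}.$$

*One heavy set.* Take a minimum cover $T^*$. For each edge, choose an endpoint in $T^*$, and encode these choices in each group by Proposition 3. Let $Y^*$ consist of $T^*$ and the resulting $M$ symbol tokens. In each group and for each pair $(x,i)$, at least one test lies in $Y^*$. Hence $H\varphi_j(Y^*)\ge1$, and

$$\widetilde W(Y^*)\ge\exp\big(-\kappa M-2M-\omega'\mathsf{vc}(G)\big). \tag{9}$$

*All bad sets.* Let $Y$ be arbitrary. Its symbol tokens in group $j$ form lists of average size $k_j/K$. Let $\Gamma'$ be the set of points whose edges have an endpoint in $T$, and let $u_j=K-|\Gamma'|$. A test contained in $Y$ has a consistent view and a point $x\in\Gamma'$. Therefore $H\varphi_j(Y)\le\Phi$. Using Proposition 4 with $c=\kappa K$, $\omega\ge\kappa$, and $\omega'\le\kappa/(2d)$, we get

$$\big(H\varphi_j(Y)\big)^ce^{-\omega k_j}\le\exp\big(-c+6\varepsilon c-\omega'u_j-\varepsilon\kappa k_j\big).$$

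Multiplying over all groups gives, with $k=\sum_jk_j$,

$$\widetilde W(Y)\le\exp\big(-\kappa M+6\varepsilon\kappa M-\omega'(|T|+u(T))\big)\,e^{-\varepsilon\kappa k}. \tag{10}$$

By Eq. (3), the sum of $e^{-\varepsilon\kappa k}$ over all sets of symbol tokens is

$$(1+e^{-\varepsilon\kappa})^{M|\Sigma|}\le e^M.$$

There are at most $2^{2M}\le e^{2M}$ choices of $T$. Also, $\omega'/d\ge\kappa/(4d^2)=16\varepsilon\kappa$. For the family $\mathcal Y$ of bad sets, Eqs. (9) and (10) thus give

$$\frac{W(\mathcal Y)}{W(Y^*)}\le\exp\big(5M+6\varepsilon\kappa M-16\varepsilon\kappa M\big)\le e^{-15M},$$

where the last step uses $\varepsilon\kappa\ge2$. Finally, $n\le Me^M$ because $M\ge c$. By Proposition 1, the probability of a bad set is at most $4Me^{-14M}\le1/4$. □

### 5.2 Worst-Case Hypotheses

A sampler, which may have error $1/2$, yields the cover of Proposition 5 with probability at least $1/4$. If it is stopped at any time beyond eight times its expected running time, this probability is still at least $1/8$. A constant number of repetitions raises it to $2/3$.

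**Theorem 1.** *Assume randomized Gap-ETH. There is a constant $C'$ such that, for all sufficiently large $c$,*

$$\alpha(c)\ge c\cdot\exp\big(-C'\sqrt{\ln c\,\ln\ln c}\,\big).$$

*Proof.* Let $\delta,\gamma$ be the constants of Gap-ETH, and let $C'=C+1$. Apply (R1) to a formula with $N$ clauses. We obtain a graph with $M_0=\Theta(N)$ edges for which either $\mathsf{vc}(G)\le k$ or $\mathsf{vc}(G)\ge k+\gamma'M_0$, where $\gamma'>0$ is a constant. Let $c$ be so large that $2/d<\gamma'$. Accepting exactly if a cover of size at most $k+2M_0/d$ is found then distinguishes the two cases.

Suppose that for this $c$ there is a sampler with exponent $\alpha\le ce^{-C'\ell}$. Since $c$ is fixed, $n=O(M_0)$. Constructing the dataset and sampling take time

$$(mn)^{O(1)}+m^\alpha2^{o(n)}\le\exp\Big(M_0\big(e^{-\ell}+O(e^{C\ell}/c)\big)+o(M_0)\Big).$$

The coefficient of $M_0$ tends to zero as $c$ grows. For every $c$ beyond a threshold depending only on $\delta$ and $\gamma$, the time is therefore $O(2^{\delta N})$. This contradicts Gap-ETH. □

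The CFTP algorithm is a single procedure that works for all $c$. For such procedures ETH suffices, because $c$ can grow fast enough to absorb the overhead of (R2).

**Theorem 2.** *Assume randomized ETH, and fix $\eta\in(0,1)$. No algorithm that receives $c$ and $\mathcal D$ as input is a sampler for $\mathcal F_c$ with expected time $2^{c^{O(1)}}(mn)^{O(c^{1-\eta})}$.*

*Proof.* Apply (R2) and then (R1) to a formula with $N$ clauses. We may assume that (R2) does not decrease the number of clauses, by repeating all of them equally often. For large $N$ the resulting graph has $\Omega(N)\le M_0\le N(\ln N)^b$ edges, where $b$ is a constant. The satisfiable and unsatisfiable cases differ in cover size by $\Omega(M_0)$.

Choose $c=\lceil(\ln N)^{(2b+2)/\eta}\rceil$. Then $c\le M_0$ for large $N$, and $d\to\infty$. So Proposition 5 decides satisfiability as before. Since $e^{C\ell}\le c^{\eta/2}$ for large $c$, the logarithm of the running time is at most

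$$c^{O(1)}+O\big(c^{1-\eta}\ln(mn)\big)\le(\ln N)^{O(1)}+O\big(M_0c^{-\eta/2}\big)=O(N/\ln N).$$

This contradicts ETH. □

### 5.3 Random Instances

A **random 3-XOR system** of density $\Delta$ consists of $\Delta N$ independent equations $x_i+x_j+x_k=b$ over $\mathbb F_2$. The indices $i,j,k\in[N]$ and the bit $b$ are uniform and independent. We use the following exponential-time version of Feige's hypothesis [13].

**Random XOR hypothesis.** For every integer $\Delta\ge1$ there is a $\delta>0$ such that no randomized algorithm with time $O(2^{\delta N})$ does both of the following for all large $N$:

- it accepts, with probability at least $2/3$, every system of density $\Delta$ in which some assignment satisfies 90% of the equations;
- it rejects a random system of density $\Delta$ with probability at least $2/3$.

Evidence for the hypothesis comes from the linear lower bounds on sum-of-squares degree [14, 23]. We need it only for $\Delta=10^6$. The proof combines Feige's counting argument with a subsampled product in the manner of [3].

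**Theorem 3.** *Under the random XOR hypothesis, $\alpha(c)=\Theta(c)$.*

*Proof.* The upper bound was noted in Section 2.1. For the lower bound, take a system of density $\Delta=10^6$. The tokens are the $2N$ pairs $(i,b)\in[N]\times\mathbb F_2$. Each has width 40 and hence price $\omega\in[27,28]$.

An equation $x_i+x_j+x_k=b$ gives four token sets $\{(i,b_1),(j,b_2),(k,b_3)\}$, one for each solution of $b_1+b_2+b_3=b$. Let $\psi(Y)$ be the fraction of these $4\Delta N$ sets that lie in $Y$. Put $y=|Y|/N\in[0,2]$, $\theta=10^{-3}$, and

$$g(Y)=\psi(Y)e^{3-3y}.$$

Let $t=\lceil\omega N/(3c)\rceil$. We generate $m_0=N\theta^{-t}$ independent terms, each the union of $t$ independent uniform choices among the $4\Delta N$ sets. We run the sampler on the associated dataset and accept if its output $F$ satisfies $g(Y(F))>0.15$.

*Random systems.* For a fixed $Y$, the value $\psi(Y)$ is an average of $\Delta N$ independent variables in $[0,1]$ with mean $y^3/8$. By Hoeffding's inequality and a union bound, $\psi(Y)\le y^3/8+\theta$ holds for all $Y$, except with probability $4^Ne^{-2N}=o(1)$. Since $ye^{1-y}\le1$, we then have

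$$g(Y)\le1/8+e^3\theta<0.15$$

for all $Y$. Such a system is never accepted.

*Nearly satisfiable systems.* An assignment satisfying 90% of the equations gives a set $Y^*$ with $y=1$ and $\psi(Y^*)\ge0.225$. For each $Y$, the number of terms in $Y$ is binomial with mean $m_0\psi(Y)^t$. By the Chernoff bounds, except with probability $e^{-N/8}+4^N2^{-6N}$,

$$\varphi(Y^*)\ge\tfrac12\psi(Y^*)^t\qquad\text{and}\qquad\varphi(Y)\le6\max(\psi(Y),\theta)^t\quad\text{for all }Y.$$

We have $\omega N\le3ct\le\omega N+3c$. Hence, for every $Y$ with $g(Y)\le0.15$,

$$W(Y)\le(6e^6)^c(0.15e^{-3})^{ct},\qquad\text{whereas}\qquad W(Y^*)\ge2^{-c}(0.225e^{-3})^{ct}.$$

As $ct\ge9N$, Proposition 1 bounds the probability that $\boldsymbol F\sim\mathcal F_c$ selects such a set by

$$4n\,(12e^6)^c\,4^N(2/3)^{9N}.$$

This is $o(1)$ for fixed $c$, because $n=80N+2$. The system is therefore accepted with probability at least $1/2-o(1)$. Truncation and a constant number of repetitions give an algorithm with both properties in the hypothesis.

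*Running time.* We have $\log_2m\le100N/c+O(\log N)$, and the dataset is built in time $mN^{O(1)}$. A sampler with exponent $\alpha$ thus leads to total time $2^{100(\alpha+1)N/c+o(N)}$. It follows that $\alpha(c)\ge\delta c/100-1$. □

## 6. DISCUSSION

CFTP removes the dependence on $c$ from the exponent of the memory requirement of two-step sampling. Under Gap-ETH, no algorithm can do the same for the running time: the exponent $c$ can be reduced by at most a factor $c^{o(1)}$. Under the random XOR hypothesis, it can be reduced by at most a constant factor. Additional memory and approximate output do not change this. For each fixed $c$, the hard datasets have only $O(\log m)$ items.

These bounds are asymptotic in $c$. They say nothing about the two to four factors used in the experiments of [6], and they do not determine the constant in $\Theta(c)$. It also remains open whether Gap-ETH alone implies $\alpha(c)=\Omega(c)$. The loss in Theorem 1 comes from the dimension of the grid: a larger dimension shortens the lines but enlarges the symbols. A more compact gadget satisfying Propositions 3 and 4 would narrow this gap.
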